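# When the Cost of Replay Stops Growing: Sharp Minimax Laws at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic replay, an online learner of $K$ thresholds receives the true label with probability $\rho$. Otherwise its label is sampled from one of its own earlier predictors, chosen by an adversary. The minimax loss is known for horizons $T\le K^{1/2-\varepsilon}$ and for audit rates bounded below $1/3$ by a fixed margin. We determine it up to constant factors for every fixed $\rho$ and all $K$ and $T$, for both proper and improper learners. At $\rho=1/2$ it is
$$\Theta\big(\min\{T,\ T^{2/3}(\log K)^{1/3},\ K^{2/5}(\log K)^{1/5}\}\big),$$
which closes a gap between $K^{1/3}$ and $K$ for the eventual loss. A second transition occurs at $\rho=1/3$. With $\lambda=\log(2+T^2/K)$, the loss has order $\min\{T,K,(KT^2\lambda)^{1/4}\}$ at $\rho=1/3$, and order $\min\{T,K,\sqrt{K\lambda}\}$ strictly between the two transitions. For polynomial horizons, our rates hold uniformly over all $\rho\in[0,1]$.

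## 1 Introduction

A learner whose old predictors supply its new labels can pay for a prediction twice. It pays once when the prediction is wrong, and again when the prediction returns as feedback and conceals the truth. Dmitriev et al. (2026) formalized this problem for binary predictors. Anonymous (2026) extended the model to probability-valued predictors and independent truthful audits. For $K$ thresholds and audit rate $1/2$, that paper proved the minimax rate $\min\{T,T^{2/3}(\log K)^{1/3}\}$, provided $T\le K^{1/2-\varepsilon}$.

The rate cannot persist indefinitely, because a conservative learner loses at most $K/\rho$ in total. At $\rho=1/2$, the best bounds on the eventual loss were $\Omega(K^{1/3})$ and $O(K)$. Anonymous (2026, Appendix S.1) leaves open both this value and the horizon at which it is reached. The same paper obtains an all-horizon rate below $\rho=1/3$, without deciding whether $1/3$ is a real boundary. *What does replay cost once the horizon is long enough for the adversary to run out of thresholds?*

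We answer this question with new upper and lower bounds.

1. **The critical loss saturates at $K^{2/5}(\log K)^{1/5}$.** At $\rho=1/2$, the $T^{2/3}$ law continues until $T\asymp K^{3/5}(\log K)^{-1/5}$ and then stops (Corollary 3.2). A proper learner attains the limiting order without knowing $T$.
2. **There is a second transition at audit rate $1/3$.** The loss has different polynomial orders below, at, and above this rate. Between $1/3$ and $1/2$, it reaches order $K$ only after exponentially many rounds.
3. **One law covers both transitions.** Theorem 3.1 has no logarithmic gaps, and it includes the windows around $1/3$ and $1/2$. The only regime it excludes is the joint limit in which $\rho$ increases to $1/2$ while $T$ is superpolynomial in $K$.

## 2 Model and Learning Objective

We use the model of Anonymous (2026) without change.

**Predictions and feedback.** The inputs are $1,\dots,K-1$, and the hypotheses are $h_a(x)=\mathbf 1\{x\ge a\}$ for $a\in[K]$. A target $a^*$ is fixed in advance, independently of the learner's randomness. In round $t$ the learner submits a score function $p_t:[K-1]\to[0,1]$. The learner is *proper* if every $p_t$ is nondecreasing, that is, a mixture of thresholds.

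An adversary that knows $a^*$, the history and $p_t$ then chooses a query $x_t$ and a source $S_t<t$, possibly at random. Write $y_t=h_{a^*}(x_t)$. The learner sees only $x_t$ and a fresh label
$$Y_t\sim\mathrm{Bern}\big(\rho y_t+(1-\rho)p_{S_t}(x_t)\big),$$
except that $Y_1=y_1$.

**Learning objective.** The loss is $L_T=\sum_{t\le T}|p_t(x_t)-y_t|$. With $K,T,\rho$ known, its minimax expectation is $\mathcal R_T(K,\rho)$ for proper learners and $\mathcal R^{\rm imp}_T(K,\rho)\le\mathcal R_T(K,\rho)$ for arbitrary learners. Both are nondecreasing in $T$. The *reflection* $(x,y,p,a)\mapsto(K-x,1-y,1-p,K+1-a)$ preserves the game.

**The feedback gap.** Let $\underline p_t$ and $\overline p_t$ be the minimum and maximum of $p_s(x_t)$ over $s<t$. Under label $y$, the attainable feedback means form the interval $\rho y+(1-\rho)[\underline p_t,\overline p_t]$ (Anonymous, 2026, Proposition C.3). The distance between the two intervals is the *gap*
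$$g_t=\big[\rho-(1-\rho)(\overline p_t-\underline p_t)\big]_+.\tag{1}$$

Logarithms are natural and division by zero gives $+\infty$. The symbols $c,C,O,\lesssim,\asymp$ involve universal constants unless they carry a subscript.

**Earlier bounds.** We use the following results of Anonymous (2026). Let $K\ge3$ and
$$r_\rho=\min\Big\{T,\ [1-2\rho]_+T+T^{2/3}(\log K)^{1/3},\ \frac{\log K}{[2\rho-1]_+^2}\Big\}.$$

- **(F1)** For all $T$ and $\rho$, $\mathcal R_T\lesssim\min\{r_\rho,K/\rho\}$ (Corollary M.4 and Proposition T.1 there).
- **(F2)** If $T\le K^{1/4}$, then $\mathcal R_T^{\rm imp}\gtrsim r_\rho$. Also $\mathcal R_1^{\rm imp}=1/2$ (Theorem 3.1 there).
- **(F3)** If $\rho\le1/4$, both values have order $\min\{T,K/\rho\}$ (Corollary W.8 there).

## 3 The Cost of Replay at Long Horizons

### 3.1 Sharp Minimax Law

Define
$$\lambda=\log\Big(2+\frac{T^2}K\Big),\qquad \Phi=\min\big\{T^{2/3}(\log K)^{1/3},\ K^{2/5}(\log K)^{1/5}\big\},\qquad \Gamma=(KT^2\lambda)^{1/4}.$$
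Throughout, $\delta=1-2\rho$ and $\eta=3\rho-1$.

**Theorem 3.1** (Sharp rate at every horizon). *Let*
$$\Psi=\begin{cases}
\min\{T,\ \Phi,\ (\log K)/(2\rho-1)^2\}, & 1/2\le\rho\le1,\\[2pt]
\min\big\{T,\ K,\ \Phi+\min\{\delta T,\sqrt{\delta K\lambda}\}\big\}, & 2/5\le\rho<1/2,\\[2pt]
\min\{T,\ K,\ \Gamma,\ \sqrt{K\lambda}/\eta\}, & 1/3\le\rho<2/5,\\[2pt]
\min\{T,\ K/\rho,\ |\eta|T+\Gamma\}, & 0\le\rho<1/3.
\end{cases}$$
*Fix any $B\ge20$. Uniformly over $K\ge3$, $T\ge1$ and $\rho\in[0,1]$ such that $\rho\notin(\frac12-\frac1B,\frac12)$ or $T\le K^B$,*
$$\mathcal R_T(K,\rho)=\Theta_B(\Psi),\qquad \mathcal R^{\rm imp}_T(K,\rho)=\Theta_B(\Psi).$$

*Remark 3.1* (**Regimes and scope**). Every fixed $\rho$ is covered for all $K$ and $T$ by taking $B$ large. The constants are universal for $\rho\ge1/2$ and for $\rho\le9/20$. The division at $2/5$ is only a convenience, since the adjacent formulas have the same order there. For $T\le\sqrt K$ we have $\Psi\asymp r_\rho$, which recovers the earlier law. At fixed $\rho$ there are five regimes.

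| Audit rate | Loss at $T=K^{4/5}$ | Eventual loss | Horizon needed to reach it |
|---|---|---|---|
| $0<\rho<1/3$ | $K^{4/5}$ | $K$ | $K$ |
| $\rho=1/3$ | $K^{13/20}(\log K)^{1/4}$ | $K$ | $K^{3/2}(\log K)^{-1/2}$ |
| $1/3<\rho<1/2$ | $\sqrt{K\log K}$ | $K$ | $e^{\Theta(K)}$ |
| $\rho=1/2$ | $K^{2/5}(\log K)^{1/5}$ | $K^{2/5}(\log K)^{1/5}$ | $K^{3/5}(\log K)^{-1/5}$ |
| $\rho>1/2$ | $\log K$ | $\log K$ | $\log K$ |

**Corollary 3.2** (The critical rate). *For all $K\ge3$ and $T\ge1$, both minimax values at $\rho=1/2$ have order $\min\{T,\ T^{2/3}(\log K)^{1/3},\ K^{2/5}(\log K)^{1/5}\}$.*

### 3.2 Why This Law Appears

The remarks below are informal. The appendices contain the proofs.

**Information can be preserved at a cost independent of time.** The clipped learner of Anonymous (2026) keeps a gap $\alpha$ everywhere and loses about $\alpha T+(\log K)/\alpha^2$. We replace $\alpha T$ by $\sqrt{\alpha K}$.

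**Proposition 3.3** (Upper bound near one half).

*(a) For $\rho\ge1/2$, a proper learner that does not know $T$ has $\mathbb EL_T\lesssim K^{2/5}(\log K)^{1/5}$ for all $T$.*

*(b) For $9/20\le\rho<1/2$ and $T\le K^B$,*
$$\mathcal R_T\lesssim_B K^{2/5}(\log K)^{1/5}+\min\big\{\delta T,\ \sqrt{\delta K\lambda}+K/T\big\}.$$

*Remark 3.2* (**Where the exponent comes from**). At $\rho=1/2$, a point has a small gap only after receiving scores near both zero and one. Our learner lowers its scores along a ramp of slope $\kappa$, at total cost $\kappa K$. Only about $\alpha/\kappa$ positive points ever fall below $\alpha$. The learner tests these one at a time before raising them, at constant average cost. Balancing $\kappa K$ with $\alpha/\kappa$ gives $\sqrt{\alpha K}$. Balancing again with $(\log K)/\alpha^2$ gives the rate.

**Above one third, a first wrong commitment can be repaired.** Moving a score from $1/2$ to an endpoint leaves gap $[\eta/2]_+$. The learner can therefore commit in blocks and then repair the last block point by point.

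**Proposition 3.4** (Upper bound near one third). *Let $1/4\le\rho<1/2$, and let $\gamma>0$ satisfy $\eta/2\le\gamma\le\rho$. Then*
$$\mathcal R_T\lesssim(2\gamma-\eta)T+\sqrt{K\lambda}/\gamma.$$

**Why these costs are unavoidable.** A single construction gives all the new lower bounds.

**Proposition 3.5** (Two-sweep lower bound). *There is a universal $c>0$ such that, for $K$ sufficiently large, $1/4\le\rho\le3/4$ and $L=2\mathcal R_T^{\rm imp}(K,\rho)$, the following hold.*

*(a) If $\min\{L,T/L\}\ge K^{1/16}$, then $[2\rho-1]_++L/T+L^2/K\ge c\sqrt{(\log K)/L}$.*

*(b) If $\rho<1/2$ and $L\le c\delta\min\{T,K\}$, then $L^2\ge c\,\delta K\log(T/L)$.*

*(c) If $\rho\le2/5$ and $L\le c\min\{T,K\}$, then $\eta+L/(cT)\ge c\sqrt{K\log(T/L)}\,/L$.*

*Remark 3.3* (**Why fewer thresholds suffice**). As in Anonymous (2026), the adversary induces a low predictor and then a high one. That construction uses a new block of thresholds in every round of both stages, so it needs $K\gtrsim T^2$. Our second sweep repeats each query until the learner raises its score, and needs only about $L$ points per block. The factor $\log K$ comes from long runs of queries at randomly chosen points. Almost all of these runs are harmless, so the learner must be slow to react to the one that is not.

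## 4 Related Work

**Replay.** Dmitriev et al. (2026) introduced the replay adversary and the conservative threshold learner. They also identified trap regions, where both labels can be replayed indefinitely. Parts (b) and (c) of Proposition 3.5 bound from below the probability of entering a stochastic trap. From Anonymous (2026) we take the model, the gap (1), clipping, centered exponential weights, the plan of inducing two opposite sources, and the use of the first predictor as a source. For fixed $\rho\in[1/3,1/2)$ and $T\ge\sqrt K$, that paper's bounds are $\Omega(\sqrt K)$ and $O(\min\{T,K\})$.

**Noisy labels and abstention.** Mistake bounds of order $(\log K)/g^2$ under a fixed gap $g$ are due to Ben-David et al. (2009) and, for general noise kernels, Wu et al. (2023). Lemma A.1 is a variant of these bounds. Our trade between coarse commitments and fine repairs resembles the egg-dropping trade between mistakes and abstentions in Sayedi et al. (2010).

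**Sequential testing.** Our frontiers run one-sided sequential tests (Wald, 1947) in a fixed order, and we analyze them with Ville's inequality (Ville, 1939; Howard et al., 2020). The logarithm in Proposition 3.5(a) follows the principle of Lorden (1971) that rare false alarms force logarithmic detection delay.

## 5 Conclusion

We have determined the minimax loss of threshold learning under stochastic replay for every fixed audit rate, class size and horizon. There are two critical audit rates, and improper learning improves the order in none of the resulting regimes. Our upper bounds below $1/2$ use knowledge of $T$. The uniform rate as $\rho$ increases to $1/2$ at superpolynomial horizons remains open.

## References

Anonymous. When predictions become supervision: Sharp minimax laws for stochastic replay. Under review at ICLR 2027, 2026.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

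D. Dmitriev, H. E. Franck, C. Heinzler, and A. Sanyal. Learning in an echo chamber: Online learning with replay adversary. In *SODA*, 2026. arXiv:2509.25135.

S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17, 2020.

G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42(6), 1971.

A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NIPS*, 2010.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

A. Wald. *Sequential Analysis*. Wiley, 1947.

C. Wu, A. Grama, and W. Szpankowski. Robust online classification: From estimation to denoising. arXiv:2309.01698, 2023.

## A Three tools for the upper bounds

In Appendices A–C the learner plays $p_1\equiv1/2$ and ignores the first label. Sums over rounds start at $t=2$. Let $\mathbb E_t$ condition on everything determined before the feedback of round $t$, including the target, query and source. We use Ville's inequality: a nonnegative supermartingale started at $m$ ever reaches $z$ with probability at most $m/z$.

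The learner can compute
$$\xi_t=\frac{g_t}4\Big(Y_t-\frac{\rho+(1-\rho)(\underline p_t+\overline p_t)}2\Big).$$
Put $d_t=\mathbb E_t[(2y_t-1)\xi_t]$. When $g_t>0$, the subtracted term is the midpoint between the two intervals of feedback means. Hence
$$|\xi_t|\le\tfrac14,\qquad d_t\ge g_t^2/8,\qquad \xi_t^2\le d_t/2,\qquad \mathbb E_te^{(1-2y_t)\xi_t}\le1-d_t/2.\tag{2}$$
The last inequality uses $e^z\le1+z+z^2$ for $|z|\le1$. The three lemmas below hold whatever predictors are deployed.

### A.1 Votes and settled points

Define
$$W_t(a)=\exp\Big(\frac14\sum_{s<t}\xi_sh_a(x_s)\Big),\qquad r_t(x)=\frac{\sum_{a\le x}W_t(a)}{\sum_aW_t(a)}.$$
The *vote* is $\hat h_t(x)=\mathbf 1\{r_t(x)\ge1/2\}$. Write $\hat y_t=\hat h_t(x_t)$ and $e_t=|r_t(x_t)-y_t|$. A wrong vote implies $e_t\ge1/2$.

Fix $\Lambda\ge4\log K$. Start with $\mathcal C_2=[K]$, and obtain $\mathcal C_t$ from $\mathcal C_{t-1}$ by deleting every $a$ with $W_t(a)<e^{-\Lambda/2}\max_bW_t(b)$. Skip the deletion if it would empty the set. A point $x$ is *open* if $\min\mathcal C_t\le x<\max\mathcal C_t$. Points to the left of this interval are *settled to zero*, and points to its right are *settled to one*. Settlement is permanent.

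For the analysis, put $\omega_t(a)=W_t(a)/W_t(a^*)$ and $Z_t=\sum_a\omega_t(a)\ge1$. Also put
$$V_t=\sum_{s<t}d_se_s,\qquad I_t(a)=\sum_{s<t}d_s\mathbf 1\{h_a(x_s)\ne y_s\},$$
$$M_t=(Z_t/K)^4e^{V_t/2}+\frac1K\sum_a\omega_t(a)^4e^{I_t(a)/2}.$$
Let $M^*=\max_{t\le T+1}M_t$ and $\mathcal E=\{M^*\le e^\Lambda\}$.

**Lemma A.1** (Votes and settlement).

*(a) $\mathbb P(M^*\ge z)\le2/z$, and $\mathbb E\sum_td_t\mathbf 1\{\hat y_t\ne y_t\}\le16\log K$.*

*(b) On $\mathcal E$, all settled labels are correct and $\sum_td_te_t\le4\Lambda$.*

*(c) On $\mathcal E$, if the queries of a set of rounds are all open in the last of those rounds, then the $d_t$ of those rounds sum to at most $17\Lambda$.*

*Proof.* If $h_a(x_t)\ne y_t$, then $\omega_t(a)^4$ is multiplied by $e^{(1-2y_t)\xi_t}$. Otherwise it is unchanged. By convexity,
$$(Z_{t+1}/Z_t)^4\le1-e_t+e_te^{(1-2y_t)\xi_t}.$$
By (2), both terms of $M_t$ are therefore supermartingales started at one. Ville's inequality gives the tail bound. Moreover $\mathbb Ee^{V_{T+1}/2}\le K^4$, so $\mathbb EV_{T+1}\le8\log K$. This proves (a).

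On $\mathcal E$ we have $V_t\le4\Lambda$ and $4\log\omega_t(a)+I_t(a)/2\le2\Lambda$. Thus $\omega_t(a)\le e^{\Lambda/2}$ for all $a$, and $a^*$ is never deleted. This proves (b).

On $\mathcal E$, each $a\in\mathcal C_t$ has $\omega_t(a)\ge e^{-\Lambda/2}$, so $I_t(a)\le8\Lambda$. Every open point is misclassified by $\min\mathcal C_t$ or by $\max\mathcal C_t$. Apply this in the last round of the set, which itself contributes at most $1/4$. ∎

In particular, on $\mathcal E$ there are $O(\Lambda/g^2)$ wrong votes with gap at least $g$. A set as in (c) also contains $O(\Lambda/g^2)$ rounds with gap at least $g$. One such set is the set of rounds in which a given point is queried while open.

### A.2 A moving ramp

Fix $\kappa>0$ and let $R_2(x)=\kappa x$ for $0\le x\le K-1$. Update
$$R_{t+1}(x)=R_t(x)+\tfrac12\,\xi_t\,\mathbf 1\{\hat y_t=0\}\min\{R_t(x),R_t(x_t),1\}.$$
Each update applies a strictly increasing map that fixes zero, so $R_t$ stays nonnegative and strictly increasing. Put
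$$U_t(x)=\min_{s\le t}R_s(x),\qquad N(\theta)=\#\{x\ge a^*:U_T(x)<\theta\}.$$

**Lemma A.2** (The ramp is cheap and rarely low at positive points). *For all $\theta>0$,*
$$\mathbb E\sum_{t:\,\hat y_t=y_t=0}d_t\min\{R_t(x_t),1\}\le\kappa K+16\log K,\qquad \mathbb EN(\theta)\le2\theta/\kappa.$$

*Proof.* The nonnegative process $R_t(a^*-1)$ starts below $\kappa K$. If $\hat y_t=y_t=0$, then $x_t\le a^*-1$ and its conditional drift is $-\frac12d_t\min\{R_t(x_t),1\}$. If $\hat y_t=0$ and $y_t=1$, its drift is at most $d_t/2$. It does not move in other rounds. Summing and applying Lemma A.1(a) gives the first bound.

For the second, fix $x\ge a^*$ and let $D_t=R_t(x)-R_t(a^*-1)$, so $0<D_t\le R_t(x)$. When $y_t=0$, both terms change by the same amount. When $y_t=1$, we have $D_{t+1}=D_t(1+b_t\xi_t/2)$ for some $b_t\in[0,1]$ determined before the feedback. Since $(1+z)^{-2}\le1-2z+4z^2$ for $|z|\le1/8$, (2) gives
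$$\mathbb E_t(D_t/D_{t+1})^2\le1-b_td_t+b_t^2d_t/2\le1.$$
Thus $D_t^{-2}$ is a supermartingale, with $D_2=\kappa j$ for $j=x-a^*+1$. By Ville's inequality,
$$\mathbb EN(\theta)\le\sum_{j\ge1}\min\{1,\theta^2/(\kappa j)^2\}\le2\theta/\kappa.\qquad∎$$

The reflected ramp $R'_t$ starts at $\kappa(K-x)$ and is updated with $-\xi_t$ when $\hat y_t=1$. It satisfies the reflected lemma.

### A.3 A frontier of sequential tests

A *leftward frontier* has a position $F$ and a statistic $S$, initially zero. It may be started at a stopping time. The learner declares certain rounds *active* before seeing their feedback. Every active round must have $x_t\le F$ and $\hat y_t=1$.

In an active round, $\xi_t$ is added to $S$. The test at $F$ *passes* if $S$ is then at least the current *level*. Levels are at least one and never decrease during a test. After a pass, $F$ decreases by at least one, $S$ is reset to zero, and a new test begins. Call a test *true* if $F\ge a^*$ and *false* otherwise. Let $H$ be the number of false tests that pass. Rightward frontiers are defined by reflection.

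**Lemma A.3** (Error and cost of a frontier).

*(a) $\mathbb P(H\ge j)\le e^{-j}$ for integers $j\ge0$. For $k\ge0$, the probability that some false test reaches $S\ge1+k$ is at most $e^{-k}$.*

*(b) If $\Sigma$ is the sum of the final levels of the true tests, then*
$$\mathbb E\sum_{t\text{ active},\ y_t=1}d_t\le2\,\mathbb E\Sigma+16\log K.$$

*Proof.* Every active query of a false test has label zero, so $e^S$ is a supermartingale during that test. Given its starting history, the test reaches any value $z$ with probability at most $e^{-z}$. This gives the tail of $H$. The expected number of false tests is at most $1+\mathbb EH<e$, and a union bound proves the rest of (a).

Sum $\xi_t$ over the active rounds of true tests. Each test contributes at most its final level plus $1/4$, so the sum is at most $2\Sigma$. Its expectation equals that of $\sum(2y_t-1)d_t$ over the same rounds. These rounds include every active round with $y_t=1$. Those with $y_t=0$ are wrong votes, to which Lemma A.1(a) applies. ∎

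### A.4 Nominal and deployed scores

Each learner below specifies a nondecreasing *nominal score* $f_t$ on the open points, with $f_1\equiv1/2$. For a parameter $\beta\in[0,1/2]$, it deploys $\beta+(1-2\beta)f_t$ there. Unless stated otherwise, it deploys the settled label at the other points. The result is proper.

Let $\sigma=(1-\rho)(1-2\beta)$. If the earlier nominal scores at an open query lie in an interval of length $z$, then
$$g_t\ge\rho-\sigma z.\tag{3}$$
Let $\widetilde L$ be the sum of $|f_t(x_t)-y_t|$ over rounds with open queries. On $\mathcal E$,
$$L_T\le\tfrac12+\beta T+\widetilde L.\tag{4}$$

## B Proof of the upper bound near one half

By (F1), we may assume that $K$ is large. Let $\rho\ge9/20$ and $\zeta=[\sigma-\rho]_+$. Given $\alpha$ with $\max\{1/K,5\zeta\}\le\alpha\le1/2$, set
$$\kappa=\sqrt{(\alpha+\zeta\lambda)/K}\ \ge1/K,\qquad n_0=\lceil1/\alpha\rceil.$$
By (3), an open point whose nominal scores all lie in $[0,1/2]$, or all in $[1/2,1]$, has gap at least $1/6$. If they all lie in $[z,1]$ with $z\ge5\zeta$, its gap is at least
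$$\rho-\sigma(1-z)\ge\rho z-\zeta\ge z/4.\tag{5}$$

### B.1 The learner

The weights and both ramps are updated throughout. The conditions for ending a stage are checked before each prediction.

**Stage 1.** Call a point *low* or *high* if it has previously received a nominal score below or above $1/2$, respectively. At open points use
$$f_t(x)=\begin{cases}\min\{R_t(x),1/2\},&\hat h_t(x)=0\text{ and }x\text{ is not high},\\ \max\{1-R'_t(x),1/2\},&\hat h_t(x)=1\text{ and }x\text{ is not low},\\ 1/2,&\text{otherwise}.\end{cases}$$
By induction, $f_t$ is nondecreasing, and the open low and high points form disjoint initial and final segments of the open interval.

The stage ends when a low point is settled to one or a high point is settled to zero. We describe the first case and use its reflection in the second. Let $b$ be the low point settled to one. Every remaining open point lies to the left of $b$ and is therefore low. Also $U_t(x)<1/2$ for all $x\le b$.

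**Stage 2.** Start a leftward frontier at $F=b$. At open points use
$$f_t(x)=\begin{cases}\min\{R_t(x),1/2\},&x\le F,\ \hat h_t(x)=0,\\ 1/2,&x\le F,\ \hat h_t(x)=1,\\ 1,&x>F.\end{cases}$$
A round is active if its query is open, $x_t\le F$, $\hat y_t=1$ and $U_t(F)\ge1/K$. The level is $k(U_t(F))$, where
$$k(u)=1+4[\log(\alpha/u)]_++\lambda\,\mathbf 1\{u<5\zeta\}.$$
When a test passes, *commit* the point $F$ and every input $x\in(F-n_0,F)$ with $U_t(x)\ge\alpha$. These points form an interval. Move the frontier immediately to its left.

The *record* of a committed point is its value $U_t(x)$ at commitment. Records are at least $1/K$, and they are nondecreasing in $x$. The stage ends when some committed point is settled to zero. All remaining open points are then committed.

**Stage 3.** Let $\gamma'$ be the minimum of $\alpha$ and all records. At open points use $f_t(x)=\gamma'$ if $\hat h_t(x)=0$, and $f_t(x)=1$ otherwise.

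### B.2 Bounding the nominal loss

Let $n$ be the number of committed points with label zero. Let $\gamma$ be the minimum of $\alpha$ and their records. Use the reflected definitions if Stage 1 ends in the second way. On $\mathcal E$, if Stage 3 is reached, the leftmost committed point has label zero, so $\gamma'=\gamma$.

**Lemma B.1.** *We have $\mathbb P(\gamma<5\zeta)\le e^{-\lambda}\mathbf 1\{\zeta>0\}$ and*
$$\mathbb E\big[\widetilde L\,\mathbf 1_{\mathcal E}\mathbf 1\{\gamma\ge5\zeta\}\big]\lesssim\sqrt{K(\alpha+\zeta\lambda)}+\Lambda/\alpha^2.$$

*Proof.* A point with record below $\alpha$ is committed only by passing its own test. Lemma A.3(a) and the definition of $k$ therefore give the first claim. They also give $\mathbb P(\gamma<\theta)\le(\theta/\alpha)^4$ for $\theta\le\alpha$. At most one true test commits points with label zero, so $n\le n_0(1+H)$. By integration and Cauchy–Schwarz,
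$$\mathbb E\gamma^{-2}\lesssim\alpha^{-2},\qquad\mathbb E[n/\gamma]\lesssim\alpha^{-2}.\tag{6}$$

We next bound $\Sigma$. True tests occur at distinct points counted by $N(1/2)$. Each one after the first either follows a move of exactly $n_0$ positions or occurs at a point counted by $N(\alpha)$. Hence
$$\Sigma\le1+\frac{N(1/2)}{n_0}+N(\alpha)+4\int_0^\alpha N(\theta)\frac{d\theta}\theta+\lambda N(5\zeta),$$
where $N(0)=0$. Lemma A.2 gives
$$\mathbb E\Sigma\lesssim1+(\alpha+\zeta\lambda)/\kappa.\tag{7}$$

Now work on $\mathcal E\cap\{\gamma\ge5\zeta\}$ and consider only open queries. In Stage 1, and in Stage 2 when $x_t\le F$, the gap is at least $1/6$. These rounds fall into five classes.

1. *The vote is wrong.* There are $O(\Lambda)$ such rounds.
2. *The vote is right and a ramp supplies the score.* Their expected loss is $O(\kappa K+\log K)$, by Lemma A.2 and its reflection.
3. *In Stage 1, the vote is right but the query is low with label one, or high with label zero.* Such a point stays open until the stage ends. Lemma A.1(c) bounds these rounds by $O(\Lambda)$.
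4. *In Stage 2, $\hat y_t=y_t=1$ and the round is active.* Their expected number is $O(\mathbb E\Sigma+\log K)$, by Lemma A.3(b).
5. *In Stage 2, $\hat y_t=y_t=1$ and $U_t(F)<1/K$.* The query is counted by $N(1/K)$. Each such point contributes $O(\Lambda)$ rounds, and $\mathbb EN(1/K)\le2$.

In Stage 2, a query $x_t>F$ has nominal loss only if its label is zero. Its nominal scores then lie in $[\gamma,1]$, and it stays open until the stage ends. By (5) and Lemma A.1(c), there are $O(\Lambda/\gamma^2)$ such rounds.

In Stage 3, every open point has gap at least $\gamma/4$. Wrong votes cost $O(\Lambda/\gamma^2)$. A right vote costs $\gamma$ at label zero and nothing at label one. At most $n$ open points have label zero, and each is queried $O(\Lambda/\gamma^2)$ times in this stage while open. These rounds cost $O(n\Lambda/\gamma)$.

By (6) and (7), the expected total is $O(\kappa K+(\alpha+\zeta\lambda)/\kappa+\Lambda/\alpha^2)$. Substituting $\kappa$ finishes the proof. ∎

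This proof uses the deployed scores only through (3), and only at open points on $\mathcal E$.

### B.3 Proof of Proposition 3.3(b)

Let $\Lambda=100\log(KT)\lesssim_B\log K$ and $\alpha_0=((\log K)^2/K)^{1/5}$. The complement of $\mathcal E$ contributes at most $2Te^{-\Lambda}\le1$ to the expected loss. We apply (4) and Lemma B.1 with two choices of parameters.

First take $\beta=\delta$ and $\alpha=\alpha_0$. Then $\sigma\le1-\rho-\delta=\rho$, so $\zeta=0$. The loss is $O_B(\delta T+K^{2/5}(\log K)^{1/5})$.

Next take $\beta=0$, so that $\zeta=\delta\le1/10$, and $\alpha=\max\{\alpha_0,5\delta\}$. The event $\gamma<5\zeta$ contributes at most $Te^{-\lambda}\le K/T$. The rest is $O_B(K^{2/5}(\log K)^{1/5}+\sqrt{\delta K\lambda})$. ∎

### B.4 Proof of Proposition 3.3(a)

To remove all dependence on $T$, the learner must recover from a wrong settlement. Take $\Lambda=100\log K$, $\alpha=\alpha_0$ and $\beta=K^{-4}$. Since $\rho\ge1/2$, we have $\zeta=0$, so no parameter involves $T$. Make two changes to the deployed scores.

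- Deploy $K^{-9}r_t(x)$ at points settled to zero, and $1-K^{-9}(1-r_t(x))$ at points settled to one.
- Once $\sum_{s<t}|p_s(x_s)-r_s(x_s)|>K^9$, *switch* permanently to $p_t=r_t$.

The learner remains proper. By (1), if all earlier scores at a query are at distance at least $z$ from the wrong label, its gap is at least $z/2$.

*On $\mathcal E$.* Consider the rounds before any switch. Records are at least $1/K$, so every open point has gap at least $1/(4K)$. Lemma A.1(c) gives $O(\Lambda K^3)$ rounds with open queries.

Settled labels are correct, so every score is at distance at least $K^{-4}$ from the wrong label. Lemma A.1(b) then gives $\sum e_t=O(\Lambda K^8)$. At a settled query, $|p_t(x_t)-r_t(x_t)|\le e_t$. The switching sum is thus $O(\Lambda K^8)$, which is below $K^9$ for large $K$. No switch occurs on $\mathcal E$, so Lemma B.1 still applies. Moreover, on $\mathcal E$,
$$L_T\le\tfrac12+\widetilde L+K^{-4}O(\Lambda K^3)+K^{-9}O(\Lambda K^8)=\widetilde L+O(1).$$

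*Off $\mathcal E$.* The switching rule always ensures $L_T\le K^9+2+\sum e_t$. Put $Z^*=K(M^*)^{1/4}$. Then $Z_t\le Z^*$ and $V_{T+1}\le8\log Z^*\le8Z^*$.

The score $r_t(x)$ is at distance at least $1/Z_t$ from the wrong label. Every deployed score is therefore at distance at least $K^{-9}/Z^*$ from it, and $d_t\ge K^{-18}/(32(Z^*)^2)$. Consequently
$$L_T\lesssim K^{18}(Z^*)^3=K^{21}(M^*)^{3/4}.$$
Lemma A.1(a) gives $\mathbb E[(M^*)^{3/4}\mathbf 1\{M^*>K^{100}\}]\le8K^{-25}$. The complement of $\mathcal E$ thus contributes $O(1)$. ∎

## C Proof of the upper bound near one third

We prove Proposition 3.4. Take $\beta=(\gamma-\eta/2)/(1-\rho)$. Then $\beta\le\min\{1/2,2\gamma-\eta\}$ and $\rho-\sigma/2=\gamma$. Set $\Lambda=100\log(KT)$ and $n_0=\lceil\gamma\sqrt{K/\lambda}\rceil$.

**Stage 1.** Start a leftward frontier at $F=K-1$ and a rightward frontier at $F'=1$, both with level one. At open points, use nominal score zero to the left of $F'$, one to the right of $F$, and $1/2$ on $[F',F]$. A round with an open query in $[F',F]$ is active for $F$ if $\hat y_t=1$, and for $F'$ otherwise. A pass moves its frontier by $n_0$, or less if needed to keep $F'\le F+1$.

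The stage ends when a point left of $F'$ is settled to one, or a point right of $F$ is settled to zero. By reflection, consider the first case. All remaining open points lie to the left of $F'$.

**Stage 2.** Start a new leftward frontier at $F''=F'-1$, with level $1+\lambda$ and steps of length one. At open points, use nominal score $\hat h_t(x)/2$ for $x\le F''$ and one for $x>F''$. A round is active if its query is open, $x_t\le F''$ and $\hat y_t=1$.

**Loss.** We bound the nominal loss on $\mathcal E$. In Stage 1, open queries in $[F',F]$ have gap $\rho\ge1/4$. Each frontier runs at most $K/n_0+2$ tests. By Lemmas A.1 and A.3, these rounds cost $O(K/n_0+\Lambda)$ in expectation. An open point with a wrong binary score has gap at least $\gamma$ and stays open until the stage ends. Such rounds cost $O(\Lambda/\gamma^2)$.

The number of true tests in Stage 2 is at most the number of positive points left of $F'$. Lemma A.3(a), applied to $F'$, bounds its expectation by $2n_0$. Open queries $x_t\le F''$ have gap at least $\gamma$, and they incur nominal loss only in active rounds or on wrong votes. Their expected cost is $O((n_0\lambda+\Lambda)/\gamma^2)$. Open queries $x_t>F''$ cost nothing unless a false test passes, which has probability at most $e^{-\lambda}$.

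Since $Te^{-\lambda}\le\sqrt K$ and $\lambda\lesssim\Lambda$, (4) gives
$$\mathbb EL_T\lesssim\beta T+A+\Lambda/\gamma^2,\qquad A=\sqrt{K\lambda}/\gamma.$$
If $A\ge\min\{T,K\}$, the proposition follows from (F1). Otherwise write $\Lambda/\gamma^2=A\cdot A\Lambda/(K\lambda)$. For $T\ge K^{3/4}$, we have $\Lambda\lesssim\lambda$ and $A\le K$. For $T<K^{3/4}$, we have $\Lambda\lesssim\log K$ and $A\le K^{3/4}$. In both cases $\Lambda/\gamma^2\lesssim A$. ∎

## D Proof of the two-sweep lower bound

Let $1/4\le\rho\le3/4$ and $L=2\mathcal R_T^{\rm imp}\ge1$. Fix a learner, possibly improper and randomized, whose expected loss is at most $L$ against every target and adversary. Extend its strategy arbitrarily to histories that legal play cannot produce.

### D.1 Scripts and change of measure

Define
$$\mu_t^0=(1-\rho)\overline p_t,\qquad\mu_t^1=\max\{\mu_t^0,\ \rho+(1-\rho)\underline p_t\}=\mu_t^0+g_t.$$
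Under true label $b$, the adversary can obtain mean $\mu_t^b$ by mixing actual earlier predictors.

A *script* chooses a query and a *claim* $b_t\in\{0,1\}$ from the history, $p_t$ and its own coins. Its feedback is $\mathrm{Bern}(\mu_t^{b_t})$. An *idle* round queries point 1 and claims zero. Round one is idle with feedback zero, and all our targets satisfy $a\ge2$. A script idles after finishing its instructions and is truncated at round $T$.

Replacing every claim by $h_a(x_t)$ gives a legal adversary with target $a$. We call its law $P_a$, with the query rule understood. A round is *regular* if $\underline p_t\le1/2\le\overline p_t$.

**Lemma D.1** (Comparing scripts). *Let $Q,Q'$ be the laws of two scripts with the same query rule. Suppose that on an event $A$, all rounds with different claims are regular and their squared gaps sum to at most $k$. Then $Q(A)^2\le e^{10k}Q'(A)$. If also $Q'=P_a$ and the loss against $h_a$ is at least $z$ on $A$, then*
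$$Q(A)^2\le e^{10k}L/z.\tag{8}$$

*Proof.* In a regular round both means lie in $[1/8,7/8]$. The one-step likelihood ratio has conditional second moment at most $1+10g_t^2$ under $Q'$. Let $\Pi$ be the product of these ratios over the regular rounds with different claims. Then $\mathbb E_{Q'}[\Pi^2\exp(-10\sum g_t^2)]\le1$, where the sum is over the same rounds.

The learner's seed and the script's coins have the same law under $Q$ and $Q'$. Thus $\Pi$ is the full likelihood ratio on $A$. Cauchy–Schwarz applied to $Q(A)=\mathbb E_{Q'}[\Pi\mathbf 1_A]$ gives the first claim. Markov's inequality then gives (8). ∎

### D.2 The two sweeps

The parameters are $u,v\in(0,1/2]$, a tolerance $\chi\in\{u,1/2\}$, a probability $\pi$, and positive integers $n$ and $w\le T/2$. If $\chi\ne u$, we require $u\ge\eta/2$. For a large universal $C_0$, assume
$$C_0nL/\chi\le K,\qquad C_0\big(L/u+L/v+n+\pi nw\big)\le T.\tag{9}$$

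Let $m=\lceil20L/\chi\rceil$. Choose consecutive blocks $\mathcal B_1<\dots<\mathcal B_m$ of $n$ points each inside $\{2,\dots,K-2\}$. Put $G=\{x:p_1(x)\ge1/2\}$. The law of $p_1$ does not depend on the target. After reflecting if necessary, we may assume that a uniform point of the blocks lies in $G$ with probability at least $1/2$.

The script $Q_i$ has two parts.

**First sweep, with claim zero.** Visit $\mathcal B_1,\dots,\mathcal B_i$ in order. During a visit to $\mathcal B$, let $q_t=\max_{\mathcal B\cap G}p_t$, with an empty maximum equal to zero. In the first round of the visit, query a maximizer if $q_t>1/2$, and idle otherwise. In each later round, query a maximizer if $q_t>u$. Otherwise idle and end the visit. Let $X_{i'}$ be the sum of $q_t$ over the non-idle rounds of the visit to $\mathcal B_{i'}$.

**Second sweep, with claim one.** List $\mathcal B_i$ as $z_1>\dots>z_n$, and visit those $z_j$ that lie in $G$, in this order. During a visit, query $z_j$ as long as $p_t(z_j)<1-v$. Then idle once and end the visit. Let $X'_j$ be the sum of $1-p_t(z_j)$ over its non-idle rounds. After each visit, independently with probability $\pi$, *probe* $z_j$ by querying it $w$ more times.

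We need two sets of gap bounds.

*The visit to $\mathcal B_i$.* Suppose $X_i\le\chi$. If $\chi=u$, the whole visit is idle. Otherwise its first round is idle and stores a predictor that is at most $1/2$ on $\mathcal B_i\cap G$. Its non-idle rounds are then regular. Each one after the first has
$$g_t\le[\eta/2+q_{t-1}]_+\le2q_{t-1},$$
because $\overline p_t\ge1/2$, $\underline p_t\le q_{t-1}$ and $q_{t-1}>u\ge\eta/2$. Hence the non-idle rounds satisfy
$$\sum g_t^2\le1+4X_i^2\le2.\tag{10}$$

*The visit to $z_j$.* The first sweep has stored a predictor that is at most $u$ on $\mathcal B_i\cap G$. Every later query to $z_j$ is therefore regular, with
$$g_t\le[\eta/2+u]_+.\tag{11}$$
Suppose $u=v\ge2\rho-1$. Each non-idle round of the visit after the first has $g_t\le[2\rho-1]_++u+\ell\le3\ell$, where $\ell=1-p_{t-1}(z_j)>v$. In this case the non-idle rounds satisfy
$$\sum g_t^2\le1+9X'_j.\tag{12}$$
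During a probe we always have $\overline p_t-\underline p_t\ge1-u-v$, so
$$g_t\le[2\rho-1+(1-\rho)(u+v)]_+.\tag{13}$$

Let $A_{ij}$ be the event that $z_j\in G$, its visit ends by round $T/2$, $X_i\le\chi$ and $X'_j\le C_0L/n$. Call $(i,j)$ *good* if $Q_i(A_{ij})\ge1/8$.

**Lemma D.2.** *At least one eighth of the pairs in $[m]\times[n]$ are good.*

*Proof.* Draw $(i,j)$ uniformly and run $Q_i$. The event $z_j\in G$ has probability at least $1/2$. Put $C_1=400e^{20}$. Each of the following events has probability at most $1/20$.

1. $X_1+\dots+X_i>20L$.
2. $X_i>\chi$.
3. $X_i\le\chi$ and $\sum_{j'}X'_{j'}>C_1L$.
4. $\sum_{j'}X'_{j'}\le C_1L$ and $X'_j>20C_1L/n$.
5. There are more than $20\pi n$ probes.

For the first two, the first sweep is an initial part of a legal play with target $K$ that visits all $m$ blocks. That play has expected loss at most $L$, and Markov's inequality applies. For the third, the claims disagree with target $z_n$ only in the visit to $\mathcal B_i$, so we can apply (8) and (10). The last two follow from Markov's inequality.

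Outside these five events, the number of rounds spent on the instructions is at most
$$1+2m+20L/u+n+C_1L/v+20\pi nw.$$
By (9), this is at most $T/2$ when $C_0$ is large. Taking also $C_0\ge20C_1$, the average of $Q_i(A_{ij})$ is at least $1/4$. The lemma follows. ∎

Let $Q_{ij}$ follow $Q_i$ through the visit to $z_j$, then probe $z_j$ with certainty and finish. It finishes without a probe if $z_j\notin G$. Since $A_{ij}$ is determined before the probe coin, $Q_{ij}(A_{ij})=Q_i(A_{ij})$.

### D.3 Proof of Proposition 3.5(a)

Set $k=1+9C_0$, $n=\lceil L\rceil$, $w=\lceil512e^{10k}L\rceil$ and $\pi=\min\{1,T/(2C_0nw)\}$. For a large constant $C_2$, set
$$u=v=\chi=[2\rho-1]_++C_2(L/T+L^2/K).$$
It suffices to show $Lu^2\gtrsim\log K$. This is immediate if $u>1/2$, since $L\ge K^{1/16}$. Otherwise (9) and $w\le T/2$ hold.

Fix a good pair. Let $J_j$ be the event that $z_j$ is probed and the scores at $z_j$ during the probe sum to at most $w/2$. Let $Q'_{ij}$ be $Q_{ij}$ with claim zero in the final probe.

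On $A_{ij}$, the claims of $Q'_{ij}$ disagree with target $z_j+1$ only during the visit to $z_j$. On $A_{ij}\setminus J_j$, the loss against this target is at least $w/2$. By (8) and (12), $Q'_{ij}(A_{ij}\setminus J_j)\le1/16$. Hence $Q'_{ij}(A_{ij}\cap J_j)\ge1/16$.

By (13), the gap in the probe is at most $3u$. Lemma D.1 now gives
$$Q_{ij}(A_{ij}\cap J_j)\ge e^{-90wu^2}/256.$$

Choose $i$ with at least $n/8$ good indices $j$. Consider the legal play with target $z_n$ and the query rule of $Q_i$. On $A_{ij}$, all claims of $Q_i$ are true for this target. The event $A_{ij}\cap J_j$ therefore has probability $\pi Q_{ij}(A_{ij}\cap J_j)$ in this play, and on it the probe of $z_j$ costs at least $w/2$. Different probes occupy different rounds, so
$$L\ge\frac n8\cdot\pi\cdot\frac w2\cdot\frac{e^{-90wu^2}}{256}.$$
We have $w\asymp L$ and $\pi n\gtrsim\min\{L,T/L\}\ge K^{1/16}$. Taking logarithms gives $Lu^2\gtrsim\log K$ for large $K$. ∎

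### D.4 Proof of Proposition 3.5(b) and (c)

Take $\pi=0$ and $w=\lfloor T/2\rfloor$. In both cases we will make the gap in the final probe zero. Fix a good pair. On $A_{ij}$, the probe losses against targets $z_j$ and $z_j+1$ sum to $w$. For one of these targets, the loss is therefore at least $w/2$ on a subevent of $Q_{ij}$-probability at least $1/16$.

Claims can disagree with this target only in the visits to $\mathcal B_i$ and $z_j$ and in the probe. If the squared gaps of those rounds sum to at most $k$ on $A_{ij}$, then (8) gives
$$\log(T/L)\le C+10k.\tag{14}$$

For (b), take $u=v=\chi=\delta/2$ and $n=\min\{\lceil L\rceil,\lfloor\delta K/(2C_0L)\rfloor\}$. For small $c$, we have $n\ge1$ and (9) holds. The probe gap is zero by (13), and the visit to $\mathcal B_i$ is idle. By (12), we may take
$$k=1+9C_0L/n\lesssim1+L^2/(\delta K).$$
Since $T/L\ge1/c$, the additive constants in (14) are absorbed when $c$ is small. This proves (b).

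For (c), take $\chi=1/2$, $v=1/6$, $u=\max\{\eta/2,2C_0L/T\}$ and $n=\min\{\lceil L\rceil,\lfloor K/(2C_0L)\rfloor\}$. For small $c$, we have $u\le1/6$ and $n\ge1$, and (9) holds. The probe gap is zero by (13), since $\rho\le2/5$.

The visit to $z_j$ has at most $6C_0L/n$ non-idle rounds. With $\bar g=[\eta/2+u]_+$, (10) and (11) allow
$$k=2+6C_0\bar g^2L/n\lesssim1+\bar g^2L^2/K.$$
Thus (14) gives $\bar g\gtrsim\sqrt{K\log(T/L)}/L$, and in particular $\bar g>0$. Finally, $\bar g\le\eta+4C_0L/T$. This is direct for $\eta\ge0$, and for $\eta<0$ the right side equals $2\bar g$. This proves (c). ∎

## E Derivation of the sharp minimax law

For $\rho\le1/4$, Theorem 3.1 is (F3). For $\rho\ge1/4$ and bounded $K$, both minimax values and $\Psi$ have constant order, by (F1) and (F2). Assume from now on that $\rho\ge1/4$ and $K$ is large, and put $L=2\mathcal R_T^{\rm imp}$.

### E.1 Lower bounds

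We first show that
$$L\gtrsim\min\{T,\ \Phi,\ (\log K)/[2\rho-1]_+^2\}.\tag{15}$$
For $T\le K^{1/4}$, this follows from (F2). For larger $T$, (F2) and monotonicity give
$$L\gtrsim\min\{K^{1/6},\ (\log K)/[2\rho-1]_+^2\}.$$
We are done if the second term is the smaller one, as it is when $\rho>3/4$. Otherwise $L\ge K^{1/16}$. We are also done if $L\ge T^{3/4}$, because $T^{3/4}\gtrsim\Phi$. In the remaining case $T/L\ge K^{1/16}$, and Proposition 3.5(a) applies. One of its three summands is $\gtrsim\sqrt{(\log K)/L}$, which gives (15). This proves the lower bound for $\rho\ge1/2$.

For smaller audit rates we use
$$L\le\min\{T/e,\Gamma\}\quad\Longrightarrow\quad\log(T/L)\gtrsim\lambda.\tag{16}$$
Indeed, with $y=T^2/K$, the hypothesis gives $\log(T/L)\ge\max\{1,\frac14\log(y/\log(2+y))\}$.

Let $2/5\le\rho<1/2$. Since $\min\{T,\sqrt{\delta K\lambda}\}\le\Gamma$, Proposition 3.5(b) and (16) give
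$$L\gtrsim\min\{\delta T,\ \delta K,\ \sqrt{\delta K\lambda}\}.$$
If $\delta\ge2/B$, then $\delta K\asymp_BK$, and combining with (15) gives $L\gtrsim_B\Psi$. The same conclusion holds if $\delta K\ge\sqrt{\delta K\lambda}$. In the remaining case $T\le K^B$ and $\sqrt{\delta K\lambda}<\lambda\lesssim_B\log K$. Then (15) alone suffices, because $\min\{T,\log K\}\lesssim\min\{T,\Phi\}$.

Let $1/4\le\rho<2/5$. We may assume $L\le c\min\{T,K\}$ and apply Proposition 3.5(c). If $\eta\ge0$, then (16) yields $L\gtrsim\min\{\Gamma,\sqrt{K\lambda}/\eta\}$. If $\eta<0$, the proposition gives both $L\ge c|\eta|T$ and $L^2\gtrsim T\sqrt{K\log(T/L)}$. By (16), $L\gtrsim|\eta|T+\Gamma$.

### E.2 Upper bounds

The caps $T$ and $K/\rho$ always hold by (F1). For $\rho\ge1/2$, combine (F1) with Proposition 3.3(a).

For $1/4\le\rho<2/5$, apply Proposition 3.4. When $\eta>0$, the choice $\gamma=\eta/2$ gives $O(\sqrt{K\lambda}/\eta)$. When $K\lambda\le T^2$, the choice $\gamma=[\eta]_+/2+\frac18(K\lambda/T^2)^{1/4}$ gives $O([-\eta]_+T+\Gamma)$. When $K\lambda>T^2$, we already have $T\le\Gamma$.

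For $2/5\le\rho<1/2$ with $\delta\ge2/B$, the choice $\gamma=\eta/2\ge1/10$ gives
$$\mathcal R_T\lesssim\min\{T,K,\sqrt{K\lambda}\}\lesssim_B\Psi.$$

It remains to treat $0<\delta<2/B\le1/10$ with $T\le K^B$. If $\delta T\le\sqrt{\delta K\lambda}$, then (F1) and Proposition 3.3(b) give $\mathcal R_T\lesssim_B\Phi+\delta T$. Otherwise $\delta>K\lambda/T^2$, so $K/T\lesssim\sqrt{\delta K\lambda}$. Comparing $T$ with $K^{3/5}(\log K)^{-1/5}$ shows that
$$K^{2/5}(\log K)^{1/5}\le\Phi+K/T.$$
Proposition 3.3(b) therefore gives $\mathcal R_T\lesssim_B\Phi+\sqrt{\delta K\lambda}$.

All the upper bounds use proper learners, and all the lower bounds allow improper ones. This proves Theorem 3.1 and Corollary 3.2. ∎
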